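\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\natur}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{{\top}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jce}{J^{\mathrm{ce}}}
\newcommand{\PLQ}{P_{\mathrm{LQ}}}
\newcommand{\stb}{\mathrm{s}}
\newcommand{\crt}{\mathrm{c}}

\newtheorem{mylem}{Lemma}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Certainty Equivalence in the Infinite-horizon Input-constrained LQR Problem: Global Guarantees and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the feedback obtained by re-solving the deterministic infinite-horizon constrained linear quadratic regulation problem at every step, on a plant that is subject to additive disturbances. We assume a stabilizable plant with no eigenvalue outside the unit circle, positive definite weights, a compact convex input set with the origin in its interior, and no state constraints. For every zero-mean i.i.d.\ disturbance, we determine the best average cost over all causal policies up to a factor that does not depend on the disturbance law. If the Jordan blocks on the unit circle all have the same size, we prove that the deterministic regulator attains this cost up to such a factor, however large or heavy-tailed the noise. For an arbitrary Jordan structure, we prove that the regulator tolerates disturbances below a positive threshold from every initial state. The condition on the blocks cannot be dropped: we exhibit a platoon of three vehicles that the regulator drives to infinity under bounded zero-mean noise, although the optimal average cost is finite.
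\end{abstract}

\section{Introduction}
The linear quadratic regulator (LQR) of~\cite{Kalman} is designed for a noise-free model, yet it remains optimal under additive zero-mean white noise. This property is known as \emph{certainty equivalence}, and it is lost once the inputs are bounded. The stochastic problem then becomes hard, while the deterministic \emph{infinite-horizon constrained LQR (CLQR)} problem can still be solved, because its constraints become inactive after a finite time~\cite{Sznaier,Chmielewski,Scokaert}. Stathopoulos, Korda and Jones~\cite{SKJ} give a first-order method that finds this time online. They propose to handle disturbances by solving the problem again from each measured state, and they simulate the resulting loop with perturbations of up to one percent. Whether this loop is stable under persistent noise, and how its cost compares with the stochastic optimum, is not analyzed there.

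Earlier results on these questions are of two kinds. The first concerns the inherent robustness of nominal model predictive control (MPC) to small or infrequent disturbances~\cite{Grimm,McAllister}, and its suboptimality as the noise tends to zero~\cite{Messerer}. The second concerns controllers that are built specifically for plants with poles on the stability boundary. Nested saturations stabilize such plants globally~\cite{YSS} and tolerate small disturbances~\cite{Teel}. The authors of~\cite{Ramponi,Chatterjee} keep the variance of a Lyapunov stable plant bounded under noise with four moments, and a nonlinear design that allows Jordan blocks is given in~\cite{Stoorvogel}. Receding horizon schemes obtain stochastic stability by adding drift constraints~\cite{Hokayem} or by switching to an auxiliary controller~\cite{Lei}. Global stabilization through optimal control is treated, without noise, in~\cite{Goebel}. We are not aware of a guarantee for the unmodified CLQR on such plants that holds for noise of arbitrary size.

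We consider stabilizable plants with no eigenvalue outside the unit circle, positive definite weights, and constraints on the inputs only (Assumption~\ref{as:basic}). In this setting we prove the following.
\begin{enumerate}[label=(\roman*)]
\item For zero-mean i.i.d.\ noise, the optimal average cost equals an explicit sum of moments of the noise, up to a factor that is independent of the noise law. This gives a necessary and sufficient moment condition for a finite cost.
\item If the Jordan blocks on the unit circle have equal sizes, the CLQR is optimal up to such a factor. The condition holds for every Lyapunov stable plant, for a chain of integrators of any length, and for any collection of double integrators.
\item For every Jordan structure, the CLQR has a positive disturbance margin that is independent of the initial state.
\item With unequal blocks, bounded zero-mean noise can destabilize the CLQR. This happens for three vehicles with saturated thrust.
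\end{enumerate}

Our approach starts from the finite hitting time on which~\cite{SKJ} relies. We show that this time bounds the curvature of the value function, and hence the damage done by zero-mean noise. With equal blocks, the damage grows more slowly than the nominal decrease. With unequal blocks, the long blocks keep their priority for the input even when a short block is very far from the origin, and the short block can be starved. Both effects have precedents in queueing theory, where deterministic fluid models yield moment bounds~\cite{DaiMeyn} and priority rules can be destabilizing~\cite{Rybko,Maglaras}. The moment condition in (i) extends a phenomenon found for a single queue in~\cite{KW}.

Section~\ref{sec:problem} states the problem and introduces a time scale for each block size. Section~\ref{sec:value} develops the required properties of the value function, and Section~\ref{sec:main} proves the main theorem. Consequences for implementation are discussed in Section~\ref{sec:comp}. Section~\ref{sec:examples} contains the examples, including the unstable platoon. Appendices~\ref{App.A}, \ref{App.B} and~\ref{App.C} hold the remaining proofs for Section~\ref{sec:value}.

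\section{Problem statement and time scales}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\U,
\end{equation}
with $x_t\in\reals^n$, $u_t\in\reals^m$, a given initial state $x_0$, and stage cost $\ell(x,u)=\frac12(x^\tr Qx+u^\tr Ru)$. The CLQR problem ignores the disturbance:
\begin{equation}\label{eq:clqr}
\begin{array}{ll}
\mbox{minimize} & \sum_{t=0}^\infty \ell(x_t,u_t)\\
\mbox{subject to} & x_{t+1}=Ax_t+Bu_t,\quad u_t\in\U,\quad t\in\natur,\\
& x_0=x.
\end{array}
\end{equation}
We denote its optimal value by $V(x)$, its first optimal input by $\mu(x)$, and the nominal successor state by $\bar x=Ax+B\mu(x)$.

\begin{myas}\label{as:basic}
The pair $(A,B)$ is stabilizable and $A$ has spectral radius at most one. The matrices $Q$ and $R$ are positive definite. The set $\U$ is compact and convex, and the origin is an interior point of $\U$.
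\end{myas}

\begin{myrem}[Scope]
The conditions on $(A,B)$ are exactly those under which bounded inputs can stabilize the plant globally~\cite{YSS}. Unlike~\cite{SKJ}, we impose no state constraints, since these cannot be enforced under noise with full support.
\end{myrem}

Suppose that the $w_t$ are i.i.d.\ copies of a random vector $w$. Let $(\F_t)$ be a filtration such that $w_t$ is $\F_{t+1}$-measurable and independent of $\F_t$. A \emph{policy} is any sequence of $\F_t$-measurable inputs $u_t\in\U$, and its average cost is
\[
J=\limsup_{N\to\infty}\frac1N\sum_{t<N}\E\,\ell(x_t,u_t).
\]
We write $J^\star$ for the infimum over all policies, and $\Jce$ for the cost of the certainty equivalent policy $u_t=\mu(x_t)$.

Let $\D$ be the (possibly empty) set of sizes of the Jordan blocks of $A$ with eigenvalues on the unit circle, and let $D=\max(\D\cup\{1\})$. We group these blocks by size. After a real change of coordinates, the state is $x=(x^\stb,x^\crt)$ and $A=\mathrm{diag}(A_\stb,A_\crt)$ with $\|A_\stb\|<1$. Furthermore, $x^\crt=(x^d)_{d\in\D}$ and $x^d=(x^{d,1},\ldots,x^{d,d})$, where
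\[
(Ax)^{d,i}=O_d\,(x^{d,i}+x^{d,i-1}),\qquad x^{d,0}:=0,
\]
and $O_d$ is an orthogonal matrix. Thus, for every integer $t$,
\begin{equation}\label{eq:power}
(A^tx)^{d,i}=O_d^t\sum_{j=0}^{i-1}\binom tj x^{d,i-j},
\end{equation}
where negative powers refer to $A_\crt$. We work in these coordinates with the Euclidean norm $|\cdot|$, and define
\[
\tau_d(x)=\max_{1\le i\le d}|x^{d,i}|^{1/i},\qquad \tau(x)=\max_{d\in\D}\tau_d(x),
\]
\[
L(x)=|x|^2+\sum_{d\in\D}\tau_d(x)^{2d},\qquad W(x)=|x|^2+\sum_{d\in\D}\tau_d(x)^{2d+1},
\]
with $\tau=0$ if $\D$ is empty. Informally, $\tau_d$ is the time needed to regulate the blocks of size $d$, $L$ is the cost per step while doing so, and $W$ is the total cost. The size of the noise is measured by
\begin{equation}\label{eq:Theta}
\Theta=\E\,W(w)+\sum_{d\in\D}\sum_{i=1}^d\big(\E|w^{d,i}|^2\big)^{\frac{2d}{2i-1}}\in[0,\infty].
\end{equation}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(A,B,Q,R,\U)$ and on the chosen coordinates, and \emph{never on the state or the disturbance}. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

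The following facts are used without comment. Each $\tau_d$ is subadditive, so $L(x+sx')\lesssim L(x)+L(x')$ for $s\in[0,1]$, and likewise for $W$. Where $\tau_d$ is bounded by a constant we have $\tau_d(x)^{2d}\lesssim|x|^2$. Hence $L\lesssim W$ everywhere, and $W(x)\lesssim|x|^2$ on any fixed bounded set.

\section{Analysis using the value function}\label{sec:value}
We start with three results on what bounded inputs can achieve. They are proven in Appendix~\ref{App.A}.

\begin{mylem}\label{lem:slow}
Let $x_{t+1}=Ax_t+Bv_t$ with $v_t\in\U-\U$. Then $\tau(x_t-A^tx_0)\lesssim t$ for all $t\ge1$, and
\[
W(x_0)\lesssim\sum_{0\le t\le\tau(x_0)}|x_t|^2.
\]
\end{mylem}

\begin{mylem}\label{lem:filter}
There are matrices $F_0,\ldots,F_{n-1}$ and a constant $\bar b>0$ with the following property. Let $|b_t|\le\bar b$, with $b_t=0$ for $t<0$, and let
\[
z_{t+1}=A_\crt z_t+b_t+w_t^\crt,\qquad z_0=x_0^\crt.
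\]
Then the inputs $u_t=\sum_{j<n}F_jb_{t-j}$ belong to $\U$, and for every $N$ the solution of~(\ref{eq:plant}) satisfies
\[
\sum_{t<N}\ell(x_t,u_t)\lesssim|x_0|^2+\sum_{t<N}\big(|z_t|^2+|b_t|^2+|w_t|^2\big).
\]
\end{mylem}

\begin{mylem}\label{lem:VW}
We have $V(x)\asymp W(x)$ on $\reals^n$.
\end{mylem}

In particular, $V$ is finite and convex. It satisfies the Bellman equation, whose unique minimizer is $\mu(x)$, so that $V(\bar x)=V(x)-\ell(x,\mu(x))$. Let $\PLQ$ be the Riccati matrix of the unconstrained problem. We fix an open sublevel set $\mathcal S\ni0$ of $x^\tr\PLQ x$ on which the LQR input belongs to $\U$. On this set $V(x)=\frac12x^\tr\PLQ x$. Every optimal trajectory of~(\ref{eq:clqr}) tends to zero, so it enters $\mathcal S$ at a finite \emph{hitting time} $T^\infty(x)$.

\begin{mylem}\label{lem:curv}
The function $V$ is differentiable. Along an optimal trajectory of~(\ref{eq:clqr}), the costates $p_t=\nabla V(x_t)$ satisfy
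\begin{equation}\label{eq:kkt}
p_t=Qx_t+A^\tr p_{t+1},\qquad (Ru_t+B^\tr p_{t+1})^\tr(u-u_t)\ge0\quad\forall u\in\U.
\end{equation}
Let $T\le\infty$. If $T^\infty\le T$ on the segment from $x$ to $x+w$, then
\begin{equation}\label{eq:curv}
V(x+w)-V(x)-\nabla V(x)^\tr w\lesssim\sum_{t\le T}|A^tw|^2.
\end{equation}
\end{mylem}
\begin{IEEEproof}
Apply the first $T^\infty(x)$ optimal inputs for $x$ from the initial state $x+h$. For small $h$ the final state is still in $\mathcal S$. Hence, for some vector $p$ and all small $h$,
\begin{equation}\label{eq:support}
V(x+h)\le V(x)+p^\tr h+\gamma\sum_{t\le T^\infty(x)}|A^th|^2,
\end{equation}
where $\gamma=\frac12\max\{\|Q\|,\|\PLQ\|\}$. A convex function that is touched from above by a smooth one is differentiable at the point of contact. The identity in~(\ref{eq:kkt}) follows because $\ell(x,u_t)+V(Ax+Bu_t)$ touches $V(x)$ from above at $x_t$. The inequality is the optimality condition in the Bellman equation.

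By~(\ref{eq:support}), the continuous function $\varphi(s)=V(x+sw)-s^2\gamma\sum_{t\le T}|A^tw|^2$ lies locally below its tangent at every $s\in[0,1]$, provided that the sum is finite. It is therefore concave, and $\varphi(1)\le\varphi(0)+\varphi'(0)$ gives~(\ref{eq:curv}).
\end{IEEEproof}

In one step, $V$ decreases only by the stage cost, which can be much smaller than $L$. An example is a double integrator that crosses the zero position at high speed. We repair this by adding cross terms, a familiar device for making a Lyapunov function strict~\cite{Malisoff}. The proof is in Appendix~\ref{App.B}.

\begin{mylem}\label{lem:lyap}
There is a smooth function $Z$ such that $\Psi=V+Z$ satisfies $\Psi\asymp W$ and
\begin{equation}\label{eq:decrease}
\Psi(\bar x)\le\Psi(x)-cL(x).
\end{equation}
Its derivatives satisfy
\begin{equation}\label{eq:Zder}
|\nabla Z(x)|\lesssim L(x)+|x|,\qquad |w^\tr\nabla^2Z(x)w|\lesssim\sum_{d,i}(1+\tau_d(x))^{2d+1-2i}|w^{d,i}|^2.
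\end{equation}
Moreover, $L(\bar x)+\ell(x,\mu(x))\lesssim L(x)$.
\end{mylem}

We can now compare the effect of the noise with the nominal decrease.

\begin{mylem}\label{lem:drift}
Suppose that $\D$ has at most one element, $\E w=0$ and $\Theta<\infty$. Then
\begin{equation}\label{eq:drift}
\E\,\Psi(\bar x+w)\le\Psi(x)-cL(x)+C\Theta\qquad\forall x\in\reals^n,
\end{equation}
and $\Jce\lesssim\Theta$.
\end{mylem}
\begin{IEEEproof}
If $\D$ is empty, then $\sum_{t\ge0}|A^tw|^2\lesssim|w|^2$, and~(\ref{eq:drift}) follows from (\ref{eq:curv}), (\ref{eq:decrease}) and~(\ref{eq:Zder}).

Let $\D=\{d\}$. Then $W^{2d/(2d+1)}\lesssim1+L$, and $1+L\lesssim L$ outside $\mathcal S$. By~(\ref{eq:decrease}) and concavity of the root, $\Psi^{1/(2d+1)}$ decreases by at least a constant in every nominal step that starts outside $\mathcal S$. Therefore
\begin{equation}\label{eq:hit}
T^\infty(x)\lesssim1+W(x)^{\frac1{2d+1}}\lesssim1+L(x)^{\frac1{2d}}.
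\end{equation}
On the segment from $\bar x$ to $\bar x+w$, both $T^\infty$ and $1+\tau_d$ are thus bounded by a constant times
\[
\vartheta=1+L(x)^{\frac1{2d}}+W(w)^{\frac1{2d+1}}.
\]
Applying (\ref{eq:curv}) and~(\ref{eq:power}) to $V$, and~(\ref{eq:Zder}) to $Z$, we get
\begin{align*}
\Psi(\bar x+w)-\Psi(\bar x)-\nabla\Psi(\bar x)^\tr w
&\lesssim|w|^2+\sum_{i=1}^d\vartheta^{2d+1-2i}|w^{d,i}|^2\\
&\lesssim W(w)+\sum_{i=1}^dL(x)^{1-\frac{2i-1}{2d}}|w^{d,i}|^2.
\end{align*}
The second line uses $|w^{d,i}|^2\le W(w)^{2i/(2d+1)}$. The linear term has zero expectation. By Young's inequality, for every $\epsilon>0$,
\[
L(x)^{1-\frac{2i-1}{2d}}\,\E|w^{d,i}|^2\le\epsilon L(x)+C_\epsilon\big(\E|w^{d,i}|^2\big)^{\frac{2d}{2i-1}}.
\]
Together with~(\ref{eq:decrease}), a small enough $\epsilon$ gives~(\ref{eq:drift}).

Summing~(\ref{eq:drift}) along the closed loop yields $\sum_{t<N}\E L(x_t)\lesssim\Psi(x_0)+N\Theta$. Since $\ell(x,\mu(x))\lesssim L(x)$, we conclude that $\Jce\lesssim\Theta$.
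\end{IEEEproof}

With unequal blocks this argument fails. A short block can make the hitting time long, and the sum in~(\ref{eq:curv}) then grows at the rate of the longest block. A first-order estimate nevertheless survives. It is proven in Appendix~\ref{App.C}, by induction over the block sizes.

\begin{mylem}\label{lem:grad}
For every Jordan structure, $|\nabla V(x)|\lesssim L(x)+|x|$ on $\reals^n$.
\end{mylem}

\section{Stability and performance results}\label{sec:main}
We now state the main result. Recall that the implied constants depend neither on the disturbance nor on $x_0$.

\begin{thm}[Main Theorem]\label{thm:main}
Under Assumption~\ref{as:basic}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For every i.i.d.\ disturbance with $\E w=0$,
\[
J^\star\asymp\Theta.
\]
In particular, some policy has finite average cost if and only if $\E\,W(w)<\infty$.
\item If all Jordan blocks of $A$ on the unit circle have the same size, then for every i.i.d.\ disturbance with $\E w=0$,
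\[
J^\star\le\Jce\le CJ^\star.
\]
\item For every Jordan structure there is a constant $\delta>0$ such that, for every $x_0$ and every sequence with $\sup_t|w_t|\le\delta$, the closed loop with $u_t=\mu(x_t)$ satisfies
\[
\sum_{t<N}|x_t|^2\lesssim V(x_0)+\sum_{t<N}|w_t|^2\quad\forall N,\qquad\limsup_{t\to\infty}|x_t|\lesssim\sup_t|w_t|.
\]
For every i.i.d.\ disturbance with $\E|w|\le\delta$, we have $\Jce\lesssim\E|w|^2+\E|w|^{2D+1}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
\begin{enumerate}[label=(\roman*)]
\item \emph{Upper bound.} Let $\Theta<\infty$. The fully actuated system $z$ of Lemma~\ref{lem:filter} splits into the subsystems $z^d$, $d\in\D$. We control each of them by its own CLQR, with identity weights and the constraint $|b^d|\le\bar b/n$. Each subsystem has a single block size. By Lemma~\ref{lem:drift}, the long-run average of $\E(|z_t^d|^2+|b_t^d|^2)$ is at most $C\Theta$. Lemma~\ref{lem:filter} converts these inputs into a policy for~(\ref{eq:plant}) with $J\lesssim\Theta$.

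\emph{Lower bound.} Fix a policy with cost $J<\infty$. Then $\E|w|^2<\infty$, since otherwise $\E|x_1|^2=\infty$. For an integer $T\ge1$, define
\[
m^k_t=\E[x_t\mid\F_{kT}]-\E[x_t\mid\F_{(k-1)T}],\qquad k\ge1,\quad t\ge kT.
\]
For fixed $t$ these are martingale differences, so
\begin{equation}\label{eq:orth}
\E|x_t|^2\ge\sum_{1\le k\le t/T}\E|m^k_t|^2.
\end{equation}
Conditional expectations of the inputs belong to $\U$, and future disturbances have zero conditional mean. For fixed $k$, the sequence $(m^k_t)_{t\ge kT}$ is therefore almost surely a noise-free trajectory with inputs in $\U-\U$. It starts at
\[
m^k_{kT}=\zeta_k+\Delta_k,\qquad\zeta_k=\sum_{j<T}A^jw_{kT-1-j},
\]
where $\Delta_k$ is the response from zero to $T$ inputs in $\U-\U$. By Lemma~\ref{lem:slow}, $\tau(\Delta_k)\le CT$. If $T=1$, then $\Delta_k=0$.

Fix $M>0$. By Lemma~\ref{lem:slow} and~(\ref{eq:orth}),
\begin{equation}\label{eq:lower}
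\sum_{t<N}\E|x_t|^2\ge c\sum_{k\,:\,kT+M+CT<N}\E\big[W(\zeta_k+\Delta_k)\,;\,\tau(\zeta_k)\le M\big].
\end{equation}
The $\zeta_k$ are identically distributed. We divide by $N$, let $N\to\infty$, and then let $M\to\infty$. For $T=1$ this gives $\E\,W(w)\lesssim J$. For general $T$, we first insert $\tau_d(\zeta_k)^{2d+1}\lesssim W(\zeta_k+\Delta_k)+T^{2d+1}$ in~(\ref{eq:lower}), and obtain
\begin{equation}\label{eq:block}
\E\,\tau_d(\zeta_1)^{2d+1}\lesssim TJ+T^{2d+1}.
\end{equation}

It remains to bound the second part of~(\ref{eq:Theta}). Fix $d$ and $i$, and write $\E|w^{d,i}|^2=s^{2i-1}$. We must show that $s^{2d}\lesssim J$. Let $K\ge1$ be a large constant. If $s<Kn$, then $s^{2d}\lesssim s^{2i-1}\le\E\,W(w)\lesssim J$. Otherwise take $T=\lfloor s/K\rfloor\ge n$. By independence, (\ref{eq:power}) and Lemma~\ref{lem:poly} of Appendix~\ref{App.A},
\[
\E|\zeta_1^{d,i}|^2=\sum_{j<T}\E|(A^jw)^{d,i}|^2\ge cTs^{2i-1}\ge cKT^{2i}.
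\]
Since $2d+1>2i$, Jensen's inequality bounds the left side of~(\ref{eq:block}) from below by $(cK)^{(2d+1)/(2i)}T^{2d+1}$. For $K$ large enough, the last term in~(\ref{eq:block}) is absorbed, and $s^{2d}\lesssim T^{2d}\lesssim J$.

Finally, $\Theta$ is finite exactly when $\E\,W(w)$ is, because $W(w)\ge|w|^2$.

\item This follows from point (i) and Lemma~\ref{lem:drift}. If $\Theta=\infty$, both costs are infinite.

\item By Lemmas~\ref{lem:lyap} and~\ref{lem:grad}, $|\nabla\Psi|\lesssim L+\sqrt L$. We also have $L(\bar x)\lesssim L(x)$ and $L(w)\lesssim|w|^2+|w|^{2D}$. Integrating along the segment from $\bar x$ to $\bar x+w$ gives
\[
\Psi(\bar x+w)-\Psi(\bar x)\lesssim\big(L(x)+\sqrt{L(x)}\big)|w|+|w|^2+|w|^{2D+1}.
\]
By~(\ref{eq:decrease}) and Young's inequality,
\begin{equation}\label{eq:iss}
\Psi(\bar x+w)\le\Psi(x)-(2c-C|w|)L(x)+C\big(|w|^2+|w|^{2D+1}\big).
\end{equation}
Take $\delta=\min\{1,c/C\}$ with the constants in~(\ref{eq:iss}). Summation gives the bound on $\sum|x_t|^2$. Taking expectations before summing gives the bound on $\Jce$.

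For the remaining bound, let $\omega=\sup_t|w_t|\in(0,\delta]$; the case $\omega=0$ is immediate. By~(\ref{eq:iss}) there is a constant $C'$ such that $\Psi$ decreases by at least $\omega^2$ whenever $L(x_t)>C'\omega^2$. Whenever $L(x_t)\le C'\omega^2$, we have $\Psi(x_t)\lesssim\omega^2$ and hence $\Psi(x_{t+1})\lesssim\omega^2$. The second case occurs in finite time, and from then on $|x_t|^2\lesssim\Psi(x_t)\lesssim\omega^2$.
\end{enumerate}
\end{IEEEproof}

\section{Computational aspects and output feedback}\label{sec:comp}
\subsection{Horizon length and early termination}
The multipliers of the input constraints in~(\ref{eq:clqr}) vanish from time $T^\infty(x)$ on. The hitting time therefore bounds the length of the optimal dual sequence that the method of~\cite{SKJ} approximates. For $\D=\{d\}$ and zero-mean i.i.d.\ noise, (\ref{eq:drift}) and~(\ref{eq:hit}) give
\[
\limsup_{N\to\infty}\frac1N\sum_{t<N}\E\,T^\infty(x_t)^{2d}\lesssim1+\Theta.
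\]
This length is thus bounded on average whenever $\Theta<\infty$, even under unbounded noise.

A solver that is stopped early returns $\mu(x_t)+\varepsilon_t\in\U$. The error acts as a disturbance, so the deterministic bounds in Theorem~\ref{thm:main}(iii) apply to $w_t+B\varepsilon_t$. A single tolerance therefore suffices on the whole state space.

\subsection{Unequal blocks}
The proof of Theorem~\ref{thm:main}(i) gives a controller that is optimal up to a constant factor for every plant satisfying Assumption~\ref{as:basic}. It runs one CLQR per block size and combines their outputs through the filter of Lemma~\ref{lem:filter}. In effect, each block size receives a reserved share of the input. The controller needs no information about the noise law.

\subsection{Output feedback}
Suppose that only linear measurements of the state are available, that the noises are independent, white and Gaussian, and that the Kalman predictor starts in steady state. Its estimate $\hat x_t$ obeys~(\ref{eq:plant}), driven by i.i.d.\ zero-mean innovations that do not depend on the policy. Also, $\E\,\ell(x_t,u_t)$ exceeds $\E\,\ell(\hat x_t,u_t)$ by a nonnegative constant. Under the block condition of Theorem~\ref{thm:main}(ii), the controller $u_t=\mu(\hat x_t)$ is therefore within the same factor $C$ of the best controller that uses past measurements.

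\section{Examples}\label{sec:examples}
\subsection{Lyapunov stable plants and integrator chains}
For a Lyapunov stable plant we have $\D\subseteq\{1\}$, and Theorem~\ref{thm:main} reads
\[
\Jce\asymp J^\star\asymp\E|w|^2+\E|w^\crt|^3+\big(\E|w^\crt|^2\big)^2.
\]
Three moments of $w^\crt$ and two of $w^\stb$ are thus necessary and sufficient for a finite average cost. The designs in~\cite{Ramponi,Chatterjee} assume four moments, and bound the variance uniformly in time.

For a chain of $d$ integrators with Gaussian noise of covariance $\sigma^2I$, we obtain $\Jce\asymp J^\star\asymp\sigma^2+\sigma^{4d}$ for all $\sigma>0$.

\subsection{Vehicle platoon}
Consider three vehicles with velocity errors $v\in\reals^3$ and position errors $y$ measured relative to their centroid. Thus $y$ lies in the plane $\one^\tr y=0$, where $\one=(1,1,1)^\tr$. With $\Pi=I-\frac13\one\one^\tr$, the model is
\begin{equation}\label{eq:platoon}
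v_{t+1}=v_t+u_t+w_t,\qquad y_{t+1}=y_t+\Pi(v_t+u_t),\qquad\|u_t\|_\infty\le1,
\end{equation}
and the stage cost is $\frac12(|v|^2+q|y|^2+|u|^2)$. Penalizing velocities and relative positions in this way goes back to~\cite{Levine}. The plant has five states and is controllable. Its Jordan blocks, all at the eigenvalue one, have sizes $1$, $2$ and $2$.

The gust $w_t$ is drawn uniformly from the three permutations of $(\frac65,-\frac35,-\frac35)$. It is bounded and has zero mean, so $J^\star<\infty$ by Theorem~\ref{thm:main}(i). It does not act on the mean velocity $\bar v=\frac13\one^\tr v$.

\begin{thm}\label{thm:platoon}
There is a number $q_0$ such that, for every $q\ge q_0$, the system~(\ref{eq:platoon}) under CLQR feedback, started at the origin, satisfies
\[
\bar v_t\ge\frac{t-1}{10}\qquad\forall t\ge1
\]
for every realization of the gusts. In particular, $\Jce=\infty$ while $J^\star<\infty$.
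\end{thm}

After a gust, the fastest vehicle brakes fully and the other two accelerate to keep up with it. For moderate speeds and large $q$ this is to be expected. The next lemma shows that, for a fixed $q$, it continues at arbitrarily high speeds. Superscripts denote vehicles.

\begin{mylem}\label{lem:platoon}
There are $\eta\in(0,\frac1{60}]$ and $q_0\ge1$ such that the following holds for $q\ge q_0$. Suppose that
\[
r:=\max_jv_0^j\ge1,\qquad\min_jv_0^j\ge r-\tfrac{19}{10},\qquad\min_jy_0^j\ge-\eta.
\]
Then the optimal trajectory of~(\ref{eq:clqr}) from $(v_0,y_0)$ satisfies $\min_jy_1^j\ge-\eta$.
\end{mylem}
\begin{IEEEproof}
In this proof $c$ and $C$ are absolute constants; in particular, they do not depend on $q\ge1$. We choose $\eta$ first, then a threshold $r^*$, and then $q_0$. The entries of $y_0$ lie in $[-\eta,2\eta]$. Put $r_t=\max\{r-t,0\}$.

\emph{Step 1: an upper bound on the cost.} Consider the trajectory
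\[
v_1=(r-1+2\eta)\one-y_0,\qquad v_t=\max\{r-t+3\eta,0\}\,\one\quad(t\ge2).
\]
The entries of $u_0$ lie in $[-1,\frac9{10}+3\eta]$, those of $u_1$ in $[-1,2\eta]$, and those of later inputs in $[-1,0]$. The trajectory is thus feasible, and it has $y_t=0$ for $t\ge1$. Hence
\begin{equation}\label{eq:pub}
V(v_0,y_0)-\tfrac12\big(|v_0|^2+q|y_0|^2\big)\le\tfrac32\sum_{t\ge1}r_t^2+C(\eta r^2+r)\le Cr^3.
\end{equation}
From now on $(v_t,y_t,u_t)$ is the optimal trajectory. By~(\ref{eq:pub}), $q|y_1|^2\le Cr^3$. This proves the lemma for $r\le r^*$ once $q_0$ is large, so we assume $r>r^*$.

\emph{Step 2: no input equals $+1$ up to time $r/4$.} Let $f$ be a vehicle with $v_0^f=r$, and let $G_t=\sum_{s<t}(u_s^f+1)$. This sequence is nonnegative and nondecreasing, and
\[
v_t^f=r-t+G_t,\qquad\bar v_t=v_t^f-(y_t^f-y_{t-1}^f)\quad(t\ge1).
\]
The inequality $\frac12\bar v_t^2\ge\frac12r_t^2+r_t(\bar v_t-r_t)$ and summation by parts give
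\[
\tfrac12\sum_{t\ge1}\bar v_t^2\ge\tfrac12\sum_{t\ge1}r_t^2+\sum_{t\ge1}r_tG_t+r_1y_0^f-\sum_{t\ge1}(r_t-r_{t+1})y_t^f.
\]
The last sum has at most $r$ nonzero terms, with weights in $[0,1]$. We use $|v_t|^2\ge3\bar v_t^2$ and $3|y_t|\le\frac14|y_t|^2+9$, and compare with~(\ref{eq:pub}) to obtain
\begin{equation}\label{eq:pfuel}
3\sum_{t\ge1}r_tG_t+\tfrac14\sum_{t\ge1}|y_t|^2\le C(\eta r^2+r).
\end{equation}
For $1\le t\le r/2$ we have $\sum_{s\ge t}r_s\ge r^2/8$. Thus $G_t\le C(\eta+1/r)\le\frac1{20}$ for these $t$, if $\eta$ is small and $r^*$ is large.

Suppose that $u_t^j=1$ for some $j$ and some $t\le r/4$. For $r/4+1\le s\le r/2$ we then have
\[
v_s^j\ge v_0^j-s+2\ge r-s+\tfrac1{10}\ge v_s^f+\tfrac1{20}.
\]
So $y^j-y^f$ grows by at least $\frac1{20}$ in each of these steps, and $\sum_{t\ge1}|y_t|^2\ge cr^3$. This contradicts~(\ref{eq:pfuel}) for $r^*$ large.

\emph{Step 3: the switching function.} Write $p_t=(\alpha_t,\beta_t)$, where $\one^\tr\beta_t=0$, and set $g_t=-\alpha_{t+1}-\beta_{t+1}$. By~(\ref{eq:kkt}), $u_t$ is obtained by clipping $g_t$ to $[-1,1]^3$, and
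\[
\alpha_t=v_t-g_t,\qquad\beta_t=qy_t+\beta_{t+1}.
\]
For $t\ge1$ it follows that $g_t-g_{t-1}=v_t+\beta_t$ and
\begin{equation}\label{eq:second}
g_{t+1}-2g_t+g_{t-1}=u_t-qy_t,\qquad y_{t+1}-2y_t+y_{t-1}=\Pi u_t.
\end{equation}
Let $k=\lfloor r/8\rfloor$. By Step~2, all entries of $g_0,\ldots,g_{2k}$ are less than $1$.

We also need a lower bound. By convexity and by~(\ref{eq:pub}) applied to $(v_0+r\one,y_0)$,
\[
r\,\one^\tr\alpha_0\le V(v_0+r\one,y_0)-V(v_0,y_0)\le Cr^3,
\]
since the terms $q|y_0|^2$ cancel. Hence $\one^\tr g_0\ge-Cr^2$. Moreover, $\one^\tr(g_t-g_{t-1})=3\bar v_t\ge0$ for $1\le t\le k$. Therefore
\begin{equation}\label{eq:glow}
\one^\tr g_k\ge-Cr^2.
\end{equation}

\emph{Step 4: a minimum principle.} Let $q\eta\ge5$, and suppose that $y_1^j<-\eta$ for some $j$. Then $y_1^j<y_0^j$. We claim that $y^j$ decreases strictly up to time $2k$. Otherwise, let $t\in[1,2k-1]$ be the first time with $y_{t+1}^j\ge y_t^j$. By~(\ref{eq:second}), $(\Pi u_t)^j>0$. Hence $u_t^j>-1$, and so $g_t^j>-1$. This gives
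\[
4>g_{t+1}^j-2g_t^j+g_{t-1}^j=u_t^j-qy_t^j>q\eta-1\ge4,
\]
which is impossible.

It follows that $y_t^j<-\eta$ for $1\le t\le2k$, so the second difference of $g^j$ is at least $q\eta-1$ at these times. Summing twice, $g_0^j-2g_k^j+g_{2k}^j\ge(q\eta-1)k^2$. Consequently
\[
\one^\tr g_k\le3-\tfrac12(q\eta-1)k^2,
\]
which contradicts~(\ref{eq:glow}) for $q_0$ large.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:platoon}]
We return to the closed loop, in which $u_0=0$, $y_0=y_1=0$ and $\bar v_1=0$. Assume for some $t\ge1$ that $\bar v_t\ge0$ and that the entries of $y_{t-1}$ and $y_t$ are at least $-\eta$. The entries of $y_t-y_{t-1}$ then lie in $[-3\eta,3\eta]$, and
\[
\Pi v_t=y_t-y_{t-1}+w_{t-1}.
\]
So the velocities differ by at most $\frac95+6\eta\le\frac{19}{10}$. The vehicle $f$ that received the gust $\frac65$ has $v_t^f\ge\bar v_t+\frac65-3\eta\ge1$. By Lemma~\ref{lem:platoon}, the entries of $y_{t+1}$ are at least $-\eta$. Since $\one^\tr w_t=0$,
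\[
\bar v_{t+1}=v_t^f+u_t^f-(y_{t+1}^f-y_t^f)\ge\bar v_t+\tfrac15-6\eta\ge\bar v_t+\tfrac1{10}.
\]
The theorem follows by induction.
\end{IEEEproof}

\begin{myrem}[Absolute position]
Suppose that the position of the centroid is added to the state, with any positive weight. Then all blocks have size two, and Theorem~\ref{thm:main}(ii) shows that the same gusts cause a finite cost. Absolute positions are also known to matter in the unconstrained problem as the number of vehicles grows~\cite{Jovanovic}. Here the effect is caused by saturation and appears with three vehicles.
\end{myrem}

\section{Conclusion}
This work analyzed the input-constrained LQR as a feedback law for disturbed plants that satisfy Assumption~\ref{as:basic}. The regulator always has a global disturbance margin. When the Jordan blocks on the unit circle have equal sizes, certainty equivalence holds up to a constant factor for all zero-mean i.i.d.\ noise. When they do not, the regulator can diverge, but one regulator per block size restores optimality up to a constant factor.

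Our constants depend on the plant, the weights and the input set, and we have not tried to make them small. Theorem~\ref{thm:platoon} shows that the block condition cannot be removed, but we do not prove that it is necessary for every plant. Determining exactly which plants with unequal blocks can be destabilized, and whether Gaussian noise can do so, remains open.

\appendices
\section{Required trajectory estimates}\label{App.A}
For $T\ge1$ we use the scaled seminorm $\|x\|_{d,T}=\max_iT^{-i}|x^{d,i}|$. If $K\ge1$, then $\tau_d(x)\ge KT$ implies $\|x\|_{d,T}\ge K$, and $\tau_d(x)\le T/K$ implies $\|x\|_{d,T}\le1/K$.

\begin{mylem}\label{lem:poly}
For vectors $a_0,\ldots,a_{n-1}\in\reals^n$, either choice of sign, and every integer $T\ge n$,
\[
\max_jT^j|a_j|\lesssim\frac1T\sum_{t=0}^{T-1}\Big|\sum_j\binom{\pm t}{j}a_j\Big|.
\]
\end{mylem}
\begin{IEEEproof}
For each $T\ge n$, the right side is a norm in the variables $a_j'=T^ja_j$, since a polynomial of degree less than $n$ with $n$ zeros vanishes. As $T\to\infty$, these norms converge uniformly on the unit sphere to the norm $\int_0^1|\sum_ja_j'(\pm s)^j/j!|\,ds$. They are therefore bounded below on the unit sphere, uniformly in $T$.
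\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:slow}]
By~(\ref{eq:power}), $|(x_t-A^tx_0)^{d,i}|\lesssim t^i$, which is the first claim. For $T\ge n$, apply Lemma~\ref{lem:poly} to the polynomial $O_d^{-t}(A^tx_0)^{d,d}$. Its norm is at most $|x_t|+CT^d$ for $t<T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:observe}
T^{2d+1}\|x_0\|_{d,T}^2\lesssim\sum_{t<T}|x_t|^2+T^{2d+1}.
\end{equation}
Let $K$ be a large constant. If $\tau_d(x_0)<Kn$, then $\tau_d(x_0)^{2d+1}\lesssim|x_0|^2$. Otherwise take $T=\lfloor\tau_d(x_0)/K\rfloor$. Then $\|x_0\|_{d,T}\ge K$, the last term in~(\ref{eq:observe}) is absorbed, and $\tau_d(x_0)^{2d+1}\lesssim\sum_{t<T}|x_t|^2$. Summing over $d$ proves the second claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:filter}]
Let $B_\crt$ be the part of $B$ that acts on $x^\crt$. The pair $(A_\crt,B_\crt)$ is controllable and $A_\crt$ is invertible. We can thus choose $F_j$ with $\sum_{j<n}A_\crt^{-j}B_\crt F_j=I$. For small $\bar b$ the inputs belong to $\U$. If $t\ge s+n$, the contribution of $b_s$ to $x_t^\crt$ is $A_\crt^{t-1-s}b_s$, which equals its contribution to $z_t$. Hence $|x_t^\crt-z_t|\lesssim\sum_{j=1}^n|b_{t-j}|$. Since $\|A_\stb\|<1$, we also have $\sum_{t<N}|x_t^\stb|^2\lesssim|x_0|^2+\sum_{t<N}(|u_t|^2+|w_t|^2)$. These bounds give the claim.
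\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:VW}]
The bound $W\lesssim V$ follows from Lemma~\ref{lem:slow}. For the converse, we apply Lemma~\ref{lem:filter} with $w_t=0$ and steer each $z^d$ to zero separately.

Let $K$ be a large constant and $T=n+\lceil K\tau_d(x)\rceil$, so that $\|x\|_{d,T}\le1/K$. Fix a smooth function $\chi$ that equals one on $[0,1]$ and zero on $[2,\infty)$, and put
\[
\psi_t=\chi(t/T)\sum_{j<d}\binom tjx^{d,d-j}.
\]
The forward differences of this sequence satisfy $|\Delta^j\psi_t|\lesssim T^{d-j}\|x\|_{d,T}$ for $0\le j\le d$, with a constant independent of $K$. The sequence $z_t^{d,i}=O_d^t\Delta^{d-i}\psi_t$ starts at $x^d$ and vanishes for $t\ge2T$. It is generated by the input whose only nonzero part is $b_t^{d,1}=O_d^{t+1}\Delta^d\psi_t$, and $|b_t^d|\le\bar b/n$ for $K$ large. Finally,
\[
\sum_t\big(|z_t^d|^2+|b_t^d|^2\big)\lesssim T^{2d+1}\|x\|_{d,T}^2=\max_iT^{2d+1-2i}|x^{d,i}|^2\lesssim W(x).
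\]
\end{IEEEproof}

\section{Construction of the Lyapunov function}\label{App.B}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:lyap}]
Fix $d\in\D$, write $x^i$ for $x^{d,i}$, and let $k=d!$. Define
\[
\rho=\Big(1+\sum_{i=1}^d|x^i|^{2k/i}\Big)^{\frac1{2k}},\qquad a_i=\frac{|x^i|}{\rho^i},\qquad Z_i=-\rho^{2d-2i}\,(x^{i+1})^\tr x^i\quad(1\le i<d).
\]
Then $\rho\asymp1+\tau_d(x)$ and $a_i\le1$. Replace the constant $1$ in $\rho$ by $\lambda^{2k}$. The functions $\rho$ and $Z_i$ are then smooth for $(\lambda,x^d)\ne0$. They are homogeneous, of degrees $1$ and $2d+1$, under the scaling $(\lambda,x^j)\mapsto(s\lambda,s^jx^j)$. Writing $\partial_j$ for the derivative in $x^j$, we deduce that
\begin{equation}\label{eq:homog}
|\partial_j\rho|\lesssim\rho^{1-j},\qquad|\partial_jZ_i|\lesssim\rho^{2d+1-j},\qquad|\partial_j\partial_lZ_i|\lesssim\rho^{2d+1-j-l}.
\end{equation}

For $u\in\U$ we have $(Ax+Bu)^{d,j}=O_d(x^j+h^j)$, where $|h^j-x^{j-1}|\lesssim1$ and hence $|h^j|\lesssim\rho^{j-1}$. The common rotation $O_d$ leaves $Z_i$ unchanged. Expand $Z_i(x+h)$ to first order; by~(\ref{eq:homog}) the remainder is at most $C\rho^{2d-1}$. Differentiating the factor $x^{i+1}$ contributes at most $-a_i^2\rho^{2d}+C\rho^{2d-1}$. Differentiating the other two factors contributes at most $Ca_{i+1}\rho^{2d}$. Thus
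\[
Z_i(Ax+Bu)-Z_i(x)\le\rho^{2d}\big(-a_i^2+Ca_{i+1}+C/\rho\big).
\]
Set $K_1=1$, and choose $K_2,\ldots,K_d\ge1$ successively so that $CK_ia\le\frac1{4d}+(K_{i+1}-1)a^2$ for all real $a$. If $\rho\ge2$, then $\sum_ia_i^2\ge\sum_ia_i^{2k/i}=1-\rho^{-2k}\ge\frac34$, and therefore
\[
\sum_{i<d}K_i(-a_i^2+Ca_{i+1})\le\tfrac14-\sum_{i\le d}a_i^2+K_da_d^2\le-\tfrac12+K_da_d^2.
\]
Let $Z^{(d)}=\sum_{i<d}K_iZ_i$, which is zero if $d=1$. Since $\rho^{2d}a_d^2\le|x|^2$, we obtain
\begin{equation}\label{eq:Zd}
Z^{(d)}(Ax+Bu)-Z^{(d)}(x)\le-\tfrac14\tau_d(x)^{2d}+C\ell(x,u)
\end{equation}
whenever $\rho$ exceeds a suitable constant. Below that constant, the quantities $|Z^{(d)}(x)|$, $|Z^{(d)}(Ax+Bu)|$ and $\tau_d(x)^{2d}$ are all at most $C(|x|^2+|u|^2)$. So~(\ref{eq:Zd}) holds for all $x$ and all $u\in\U$. The same two cases show that $|Z^{(d)}|\lesssim W$ and $|\nabla Z^{(d)}(x)|\lesssim L(x)+|x|$.

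Take $Z=\epsilon\sum_{d\in\D}Z^{(d)}$ with a small constant $\epsilon>0$. Then $\Psi\asymp W$ by Lemma~\ref{lem:VW}. The Bellman equation and~(\ref{eq:Zd}) give~(\ref{eq:decrease}), and~(\ref{eq:homog}) gives the bound on $\nabla^2Z$.

For the last claim, let first $|x|\le1$. Then $L(\bar x)+\ell(x,\mu(x))\lesssim V(\bar x)+\ell(x,\mu(x))=V(x)\lesssim|x|^2$. For $|x|>1$, boundedness of the input gives $|\bar x|\lesssim|x|$, $\tau_d(\bar x)\lesssim1+\tau_d(x)$ and $\ell(x,\mu(x))\lesssim|x|^2$.
\end{IEEEproof}

\section{Boundedness of the costates}\label{App.C}
In this appendix $(x_t,u_t,p_t)$ is an optimal trajectory of~(\ref{eq:clqr}) together with its costates, and
\[
e_t=|x_t|^2+|p_t^\crt|.
\]
The trajectory follows the LQR once it is in $\mathcal S$, so $\sum_te_t<\infty$. We first convert a bound on a window sum into a bound at the start of the window.

\begin{mylem}\label{lem:local}
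Let $d\in\D$ and let $T\ge n$ be an integer. If $\sum_{t\le s<t+T}e_s\le T^{2d+1}$, then $\|x_t\|_{d,T}\lesssim1$ and $|p_t^{d,i}|\lesssim T^{2d+1-i}$ for all $i$.
\end{mylem}
\begin{IEEEproof}
The first bound follows from~(\ref{eq:observe}). For the second, solve the recursion in~(\ref{eq:kkt}) forward in time. For $0\le s<T$,
\[
\Big|p_{t+s}^{d,1}-O_d^s\sum_{j<d}\binom{-s}jp_t^{d,1+j}\Big|\lesssim T^{d-1}\sum_{t\le r<t+T}|x_r|\le T^{2d}.
\]
The average of $|p_{t+s}^{d,1}|$ over $s$ is also at most $T^{2d}$. Lemma~\ref{lem:poly} gives $T^j|p_t^{d,1+j}|\lesssim T^{2d}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:grad}]
For $|x_0|\le1$, convexity and the local bound $0\le V(x)\lesssim|x|^2$ give $|\nabla V(x_0)|\lesssim|x_0|$. We therefore assume $\Lambda:=L(x_0)\ge1$. Since the inputs are bounded and $\|A_\stb\|<1$,
\begin{equation}\label{eq:stablepart}
\sup_t|x_t^\stb|^2\lesssim\Lambda,\qquad\sup_t|p_t^\stb|\lesssim\sup_t|x_t|.
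\end{equation}
It thus suffices to prove that
\begin{equation}\label{eq:claim}
\sup_t\big(|x_t^d|^2+|p_t^d|\big)\lesssim\Lambda\qquad\forall d\in\D.
\end{equation}
Fix $d$ and assume~(\ref{eq:claim}) for all smaller sizes. Sums over $k\ge d$ below run over $k\in\D$.

\emph{Step 1: quiet times.} For $E\ge n^{2n+1}$, put $T_k(E)=\lceil E^{1/(2k+1)}\rceil$. We call a time $t$ \emph{$E$-quiet} if
\[
\sum_{t\le s<t+T_d(E)}e_s\le E.
\]
Let $h_t=\sum_{k\ge d}(p_t^k)^\tr x_t^k$. For $k\ge d$ we have $n\le T_k(E)\le T_d(E)$. By Lemma~\ref{lem:local}, every $E$-quiet time satisfies
\begin{equation}\label{eq:quiet}
|h_t|\le CE\sum_{k\ge d}\|x_t\|_{k,T_k(E)}\le C_1E.
\end{equation}
All times are $E$-quiet when $E$ is large enough. We shall find a constant $K$ for which the following implication holds:
\begin{equation}\label{eq:halve}
E\ge K\Lambda^{1+\frac1{2d}}\mbox{ and all times are $E$-quiet}\ \Longrightarrow\ \mbox{all times are $\tfrac E2$-quiet}.
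\end{equation}
Repeated halving then shows that all times are $E$-quiet for $E=K\Lambda^{1+1/(2d)}$. For this value $T_d(E)\lesssim\Lambda^{1/(2d)}$, and Lemma~\ref{lem:local} gives~(\ref{eq:claim}). From now on we assume the hypothesis of~(\ref{eq:halve}) and write $T=T_d(E)$.

\emph{Step 2: an energy inequality.} By~(\ref{eq:kkt}),
\[
h_t-h_{t+1}=\sum_{k\ge d}\Big[\big((Qx_t)^k\big)^\tr x_t^k-(p_{t+1}^k)^\tr(Bu_t)^k\Big].
\]
With the stable part and the smaller sizes included, the right side would equal $x_t^\tr Qx_t-p_{t+1}^\tr Bu_t$. By the induction hypothesis, (\ref{eq:stablepart}) and $\sup_t|x_t|^2\le E$, the omitted terms are at most $C(\sqrt\Lambda\,|x_t|+\Lambda+\sqrt E)$ in absolute value. Since $\U$ is bounded and contains a ball around the origin, the inequality in~(\ref{eq:kkt}) gives $-p_{t+1}^\tr Bu_t\ge c|B^\tr p_{t+1}|-C$. Hence
\begin{equation}\label{eq:virial}
h_t-h_{t+1}\ge c\big(|x_t|^2+|B^\tr p_{t+1}|\big)-C\big(\Lambda+\sqrt E\big).
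\end{equation}

For $0\le j\le n$, the vector $p_{t+j}$ differs from $(A^\tr)^{n-j}p_{t+n}$ by at most $C\sum_{r<n}|x_{t+r}|$. By stabilizability, the vectors $B^\tr(A^\tr)^jp$, $0\le j<n$, determine $p^\crt$ linearly. Applying this to $p=p_{t+n}$, we find
\[
e_t\lesssim1+\sum_{j<n}\big(|x_{t+j}|^2+|B^\tr p_{t+j+1}|\big).
\]
Moreover, $T(\Lambda+\sqrt E)\le\epsilon_KE$, where $\epsilon_K\to0$ as $K\to\infty$. Indeed, $T\le2E^{1/(2d+1)}$, $\Lambda\le(E/K)^{2d/(2d+1)}$ and $E\ge K$. Summing~(\ref{eq:virial}), we obtain for all $0\le a<b$
\begin{equation}\label{eq:energy}
\sum_{a\le s<b-n}e_s\le C_2\Big(|h_a|+|h_b|+\frac{b-a}T\,\epsilon_KE\Big).
\end{equation}

\emph{Step 3: halving.} We may assume $C_1,C_2\ge1$. Set
\[
\eta=\frac1{8C_1C_2},\qquad M=\Big\lceil\frac{C_2(2C_1+1)}\eta\Big\rceil.
\]
Take $K$ so large that $\eta K\ge n^{2n+1}$ and $C_2(2M+2)\epsilon_K\le\frac14$. By~(\ref{eq:quiet}) and~(\ref{eq:energy}), the sum of $e_s$ over any $MT$ consecutive times is at most $C_2(2C_1+1)E$. One of the $M$ windows of length $T$ in such an interval therefore has sum at most $\eta E$. Its first time is $\eta E$-quiet. By~(\ref{eq:quiet}), every interval of $MT$ consecutive times contains a time $s$ with
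\begin{equation}\label{eq:smallh}
|h_s|\le C_1\eta E.
\end{equation}
The time $s=0$ also satisfies~(\ref{eq:smallh}) when $K$ is large. To see this, note that for $k\ge d$,
\[
\tau_k(x_0)\le\Lambda^{\frac1{2k}}\le K^{-\frac1{2k+1}}\,T_k(E).
\]
Thus $\|x_0\|_{k,T_k(E)}\le K^{-1/(2k+1)}$, and the first inequality in~(\ref{eq:quiet}) applies.

Now let $t$ be arbitrary. Choose times $a\ge0$ and $b$ that satisfy~(\ref{eq:smallh}), with
\[
t-MT\le a\le t,\qquad t+T+n\le b<t+T+n+MT.
\]
We take $a=0$ if $t<MT$. Then $b-a\le(2M+2)T$, and~(\ref{eq:energy}) gives
\[
\sum_{t\le s<t+T}e_s\le2C_1C_2\eta E+\tfrac14E=\tfrac12E.
\]
Since $T_d(E/2)\le T$, the time $t$ is $E/2$-quiet. This proves~(\ref{eq:halve}), and hence the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Kalman} R.~E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol.~5, 1960.
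\bibitem{Sznaier} M.~Sznaier and M.~J. Damborg, ``Suboptimal control of linear systems with state and control inequality constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1987.
\bibitem{Chmielewski} D.~Chmielewski and V.~Manousiouthakis, ``On constrained infinite-time linear quadratic optimal control,'' \emph{Systems Control Lett.}, vol.~29, 1996.
\bibitem{Scokaert} P.~O.~M. Scokaert and J.~B. Rawlings, ``Constrained linear quadratic regulation,'' \emph{IEEE Trans. Autom. Control}, vol.~43, 1998.
\bibitem{SKJ} G.~Stathopoulos, M.~Korda, and C.~N. Jones, ``Solving the infinite-horizon constrained LQR problem using accelerated dual proximal methods,'' arXiv:1501.04352, 2015.
\bibitem{Grimm} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Examples when nonlinear model predictive control is nonrobust,'' \emph{Automatica}, vol.~40, 2004.
\bibitem{McAllister} R.~D. McAllister and J.~B. Rawlings, ``Inherent stochastic robustness of model predictive control to large and infrequent disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
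\bibitem{Messerer} F.~Messerer, K.~Baumg\"artner, S.~Lucia, and M.~Diehl, ``Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024.
\bibitem{YSS} Y.~Yang, E.~D. Sontag, and H.~J. Sussmann, ``Global stabilization of linear discrete-time systems with bounded feedback,'' \emph{Systems Control Lett.}, vol.~30, 1997.
\bibitem{Teel} A.~R. Teel, ``A nonlinear small gain theorem for the analysis of control systems with saturation,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{Ramponi} F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem, and J.~Lygeros, ``Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\bibitem{Chatterjee} D.~Chatterjee, F.~Ramponi, P.~Hokayem, and J.~Lygeros, ``On mean square boundedness of stochastic linear systems with bounded controls,'' \emph{Systems Control Lett.}, vol.~61, 2012.
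\bibitem{Stoorvogel} A.~A. Stoorvogel and A.~Saberi, ``On global external stochastic stabilization of linear systems with input saturation,'' in \emph{Proc. American Control Conf.}, 2014.
\bibitem{Hokayem} P.~Hokayem, E.~Cinquemani, D.~Chatterjee, F.~Ramponi, and J.~Lygeros, ``Stochastic receding horizon control with output feedback and bounded controls,'' \emph{Automatica}, vol.~48, 2012.
\bibitem{Lei} C.~Lei, S.~Siriya, D.~Ne\v{s}i\'c, and Y.~Pu, ``Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise,'' arXiv:2607.13513, 2026.
\bibitem{Goebel} R.~Goebel, ``Stabilizing a linear system with saturation through optimal control,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{DaiMeyn} J.~G. Dai and S.~P. Meyn, ``Stability and convergence of moments for multiclass queueing networks via fluid limit models,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
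\bibitem{Rybko} A.~N. Rybko and A.~L. Stolyar, ``Ergodicity of stochastic processes describing the operation of open queueing networks,'' \emph{Probl. Inf. Transm.}, vol.~28, 1992.
\bibitem{Maglaras} C.~Maglaras, ``Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol.~27, 1956.
\bibitem{Malisoff} M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.
\bibitem{Levine} W.~S. Levine and M.~Athans, ``On the optimal error regulation of a string of moving vehicles,'' \emph{IEEE Trans. Autom. Control}, vol.~11, 1966.
\bibitem{Jovanovic} M.~R. Jovanovi\'c and B.~Bamieh, ``On the ill-posedness of certain vehicular platoon control problems,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
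\end{thebibliography}

\end{document}
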